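# TIGHT COMPLEXITY BOUNDS FOR METHODS THAT APPLY A STATIONARY-POINT SOLVER TO MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study methods that treat a bound-constrained mathematical program with equilibrium constraints by passing adaptively chosen subproblems to a nonlinear solver. Each subproblem is a system with a fixed nonzero Brouwer degree, such as the first-order conditions of a barrier problem, and the solver may return any exact solution. One subproblem yields an $\epsilon$-C-stationary point. We prove that an $\epsilon$-M-stationary point costs $\Theta(\epsilon^{-2})$ for objectives with Lipschitz gradient, in the worst case over all dimensions. A subproblem is charged only the number of objective evaluations needed to compute its residual once. The lower bound holds with a single complementarity constraint and for randomized methods, and it is attained with no solver at all. For a Lipschitz $p$th derivative the tight bound is $\Theta(\epsilon^{-(p+1)/p})$.

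## 1. INTRODUCTION

The usual way to solve a *mathematical program with equilibrium constraints* (MPEC) is to replace it by a sequence of ordinary nonlinear programs and give these to an existing solver. Sen and Shanno [23] take this route. They apply an interior-point method to a penalized problem and derive their results from what that method guarantees on each subproblem, placing assumptions on the problem rather than on the iterates. Their argument uses local minimality of the subproblem solutions, as well as warm starts. The stopping test of a typical solver certifies less, namely first-order stationarity. The purpose of this paper is to determine what can be achieved with that certificate alone, if the subproblems are designed as cleverly as possible.

For particular schemes the answer is known. Under the MPEC linear independence constraint qualification (MPEC-LICQ), first-order points of the standard relaxation and penalty problems accumulate at C-stationary points [22], [12], [18], and current interior-point software has the same guarantee [21]. Second-order conditions improve this to M-stationarity [22], [12]. The relaxation in [14] obtains M-stationarity from exact KKT points, but [15] shows that this advantage is lost when the KKT points are approximate. The Morse theory of [13] explains why C-stationary points are hard to avoid. Recent methods that do better use disjunctive subproblems [17] or enforce descent [4], [20]. These results leave open whether another reformulation, perhaps adaptive or randomized and with many more variables, could obtain M-stationarity from a few first-order solves.

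We show that it cannot, as long as each subproblem has a nonzero Brouwer degree that does not depend on the unknown objective. Consider bound-constrained MPECs whose objective has a Lipschitz $p$th derivative. We charge a subproblem only for computing its residual at one point, so that an ordinary penalty problem costs 1 however long it takes to solve. An $\epsilon$-C-stationary point then costs at most 2. Our main result is that an $\epsilon$-M-stationary point costs $\Theta(\epsilon^{-(p+1)/p})$ in the worst case, which is its cost with no solver. The hard problems have one complementarity constraint and satisfy MPEC-LICQ everywhere. Their dimension is polynomial in $1/\epsilon$ for deterministic methods and far larger for randomized ones. The lower bound does not cover solvers that promise more than stationarity, such as descent from a starting point. Indeed, a promise of nonnegative curvature brings the cost back to 2.

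The exponent is the one found in [6] for smooth unconstrained minimization, and we borrow from that paper the idea of a chain that must be traversed one link at a time. Its lower bound does not allow a solver, and a smooth problem on a box is solved by a single call. The closest results that do allow such calls come from the theory of search problems. KKT points on a box can be found by fixed-point computation [9], while some related tasks are as hard as general local search [11], [16]. Local search is separated from parity and fixed-point arguments in the black-box setting by Nullstellensatz lower bounds [2], [5], and the signed weights we use are adapted from those proofs. To our knowledge the new elements here are the treatment of exactly solved continuous subproblems of arbitrary dimension, a construction that gives the sharp dependence on $\epsilon$, and its extension to randomized methods. No complexity-theoretic hypothesis is needed.

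The paper is arranged as follows. Section 2 describes the class of methods, and section 3 reviews stationarity and gives the upper bound without a solver. Section 4 shows what one interior-point penalty subproblem achieves. Section 5 constructs the hard problems. The lower bound is proved for deterministic methods in section 6 and for randomized methods in section 7.

## 2. METHODS BUILT ON A NONLINEAR SOLVER

We write $v=(x,y,w)\in R^n\times R^m\times R^m$ and consider

$$(1)\qquad \min f(v)\quad\text{s.t. } x\in[-1,1]^n,\quad y,w\in[0,1]^m,\quad y^Tw=0.$$

The origin is feasible, and MPEC-LICQ holds at every feasible point. Norms are Euclidean norms or the induced operator norms. Fix an integer $p\ge1$, and let $\mathcal F$ be the class of objectives satisfying the following two assumptions.

*Assumption 1:* $f$ is infinitely differentiable on $R^{n+2m}$, and $\|\nabla^{p+1}f\|\le1$ everywhere.

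*Assumption 2:* $f(0)-\inf f\le1$, the infimum being over the whole space.

A *method* knows $n,m,p$ and the accuracy $\epsilon$. It learns about $f$ through steps of two kinds, each of which may depend on all earlier answers.

In an *evaluation*, the method names a point $v$ and receives the germ of $f$ at $v$, and so in particular all derivatives there. The cost is 1.

In a *solver call*, the method names an open set $\Omega\subset R^N$, an integer $D\ge1$, and a rule which, for each $z\in\Omega$, computes a vector $R_f(z)\in R^N$ from at most $D$ adaptively chosen evaluations. It receives some zero of $R_f$. The cost is $D$. There is no limit on $N$ or on any parameter in the rule, and the evaluations made by the solver while searching for the zero are free. Some charge for $D$ is necessary, since otherwise a whole algorithm could be hidden in the rule.

We call $f\in\mathcal F$ *consistent* if all answers given so far are correct for $f$. Solver calls must satisfy one requirement.

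*Assumption 3:* For every consistent $f$, the map $R_f$ is locally Lipschitz and has a compact zero set. Its Brouwer degree at 0 is the same nonzero integer for all consistent $f$.

The degree is taken on any bounded open set that contains the zeros and has its closure in $\Omega$. A nonzero degree is the standard reason for a system to have a solution. For example, let $K$ be nonempty, compact and convex, with projection $\Pi_K$, and let $\Psi_f$ be any function on $R^N$ with locally Lipschitz gradient. The first-order points of $\Psi_f$ on $K$ are the zeros of

$$(2)\qquad z-\Pi_K\big(z-\nabla\Psi_f(z)\big).$$

This map differs from the identity by a bounded map, so it has degree 1. Thus smooth penalty, augmented Lagrangian and branch subproblems over $K$ are all allowed, and normally have $D=1$. Barrier problems are treated in section 4, and nonconvex constraints at the end of section 7.

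A method ends by naming an output point. We say that it *finds* a point of a given kind *at cost* $Q$ if, for every $f\in\mathcal F$ and every choice of correct answers, it spends at most $Q$ and outputs such a point.

## 3. STATIONARITY AND MPECs

Let $v$ be feasible for (1). A *multiplier vector* at $v$ is a vector $\zeta=(\xi,\alpha,\beta)\in R^n\times R^m\times R^m$ with the following signs. We have $\xi_j\ge0$ if $x_j=-1$, $\xi_j\le0$ if $x_j=1$, and $\xi_j=0$ otherwise. We have $\alpha_i=0$ if $0<y_i<1$ and $\alpha_i\le0$ if $y_i=1$, and likewise for $\beta_i$ and $w_i$. The standard stationarity concepts differ only at indices with $y_i=w_i=0$.

**Definition 1.** *A multiplier vector is of type C, M or S if, whenever $y_i=w_i=0$, it satisfies respectively*

$$\text{(C) } \alpha_i\beta_i\ge0,\qquad \text{(M) } \alpha_i\beta_i=0\ \text{ or }\ \alpha_i,\beta_i>0,\qquad \text{(S) } \alpha_i,\beta_i\ge0.$$

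*A feasible point $v$ is $\epsilon$-C-, $\epsilon$-M- or $\epsilon$-S-stationary if $\|\nabla f(v)-\zeta\|\le\epsilon$ for some multiplier vector of that type.*

Type S implies type M, which implies type C. For $\epsilon=0$ these are the usual notions. Varying one coordinate at a time shows that every local minimizer of (1) is S-stationary. A lower bound for M-stationarity therefore applies also to S-stationary points and to local minimizers.

**3.1. A Method Without a Solver.** The benchmark for our lower bound is the regularized Taylor method of [3], with the model minimized over the feasible set. For $p=1$ it is the projected gradient method. The argument is standard.

**Theorem 1.** *A deterministic method with no solver calls finds an $\epsilon$-S-stationary point of (1) at cost $1+C_p\,\epsilon^{-(p+1)/p}$, where $C_p$ depends only on $p$.*

*Proof.* Start at $v_0=0$. Let $v_{k+1}$ minimize over the feasible set the sum of $2\|v-v_k\|^{p+1}/(p+1)!$ and the Taylor polynomial of order $p$ of $f$ at $v_k$. Put $s_k=\|v_{k+1}-v_k\|$. By Taylor's theorem,

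$$f(v_{k+1})\le f(v_k)-s_k^{p+1}/(p+1)!.$$

The gradient of the model at $v_{k+1}$ is a multiplier vector of type S, and it is within $3s_k^p/p!$ of $\nabla f(v_{k+1})$. We stop when this quantity is at most $\epsilon$. Every earlier iteration lowers $f$ by at least $(p!\,\epsilon/3)^{(p+1)/p}/(p+1)!$, so assumption 2 gives the bound. $\square$

## 4. AN INTERIOR-POINT PENALTY METHOD WITH ONE SUBPROBLEM

Next we show that the solver is very powerful for some purposes. The result is a quantitative version, for problem (1), of the limit theorems in [12] and [18].

Let $d=n+2m$ and $0<\epsilon\le1$. One evaluation at the origin, together with assumption 1, gives a number $\Gamma\ge1$ that bounds $\|\nabla f\|$ and $\|\nabla^2f\|$ on the box in (1). Put

$$t=\frac{\epsilon}{4\Gamma\sqrt d},\qquad \rho=t^{-2},\qquad \mu=t^4,$$

and define on the interior of the box

$$\Phi(v)=f(v)+\rho\,y^Tw-\mu\sum_j\log(1-x_j^2)-\mu\sum_i\log\big(y_i(1-y_i)w_i(1-w_i)\big).$$

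When a coordinate is close enough to one of its bounds, the barrier term dominates the corresponding partial derivative. So all zeros of $\nabla\Phi$ lie inside a slightly smaller box, on whose facets $\nabla\Phi$ points outward. Hence $\nabla\Phi$ has degree 1 and defines a solver call of cost 1. Given a zero $v$, the method outputs the point $\bar v$ obtained by moving every coordinate that is within $t$ of a bound to that bound.

**Theorem 2.** *This method finds an $\epsilon$-C-stationary point at cost 2. If the returned zero also satisfies $\nabla^2\Phi(v)\succeq0$, then $\bar v$ is $\epsilon$-M-stationary.*

*Proof.* We show that $\bar v$ is feasible and construct a multiplier vector at $\bar v$ that is within $3t$ of $\nabla f(v)$ in each component. Its distance from $\nabla f(\bar v)$ is then at most $(3+\Gamma)t\sqrt d\le\epsilon$.

We have $\partial_{x_j}f=\mu/(1+x_j)-\mu/(1-x_j)$. To obtain $\xi_j$, delete the terms whose denominators exceed $t$. The error is at most $2t^3$. Now fix a complementary pair and omit its index. We have

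$$\partial_yf=\alpha'-\frac{\mu}{1-y},\qquad \partial_wf=\beta'-\frac{\mu}{1-w},\qquad \alpha'=\frac{\mu-\rho yw}{y},\qquad \beta'=\frac{\mu-\rho yw}{w}.$$

Suppose $y>t$. The second equation gives $\rho y\le\mu/w+\Gamma$. Since $\rho y>1/t\ge2\Gamma$, it follows that $\rho yw\le2\mu$. Thus $w\le2t^5$, so $\bar w=0$, and $|\alpha'|\le t^3$. Take $\beta=\partial_wf$. Take $\alpha=-\mu/(1-y)$ if $\bar y=1$ and $\alpha=0$ otherwise. The error is at most $2t^3$. The case $w>t$ is symmetric.

If $y,w\le t$, take $(\alpha,\beta)=(\alpha',\beta')$. These numbers have the same sign, and each error is at most $2\mu$. This proves the first assertion.

Condition (M) can fail only in this last case, with $\alpha',\beta'<0$. Let $s=\min(y,w)$. Nonnegative curvature of $\Phi$ in the direction $(1,-1)$ of the $(y,w)$ plane gives

$$0\le2\Gamma-2\rho+4\mu/s^2\le-\rho+4\mu/s^2,$$

so $\rho s\le2t$. Since $-\rho w<\alpha'<0$ and $-\rho y<\beta'<0$, one of the two multipliers has magnitude at most $2t$. We replace it by 0. $\square$

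## 5. A FAMILY OF HARD MPECs

From now on $m=1$. Fix integers $h\ge2$ and $b_1,\dots,b_h\ge2h$, and write $x=(x^1,\dots,x^h)$ with $x^i\in R^{b_i}$. We refer to $i$ as a *level*. An *instance* is a tuple $S=(S_1,\dots,S_h)$ of nonempty sets $S_i\subset\{1,\dots,b_i\}$, whose elements we call *keys*.

The idea is that each key $a$ creates a well around the unit vector $e_a$. When $x^{i-1}$ lies in any well, $x^i$ is pushed from the origin into the well of the smallest key of level $i$. The other wells are separated from the origin by saddle points. The one complementarity constraint serves to keep all these saddle points from being M-stationary.

Choose, once and for all, infinitely differentiable functions on $[0,\infty)$ with the following properties.

- $B(0)=0$, $B'(t)=t$ near 0, $t\le B'(t)\le1$ on $[0,0.1]$, and $B'=1$ on $[0.1,\infty)$.
- $P\le0$, $P=0$ outside $[0.05,1.2]$, $P'\ge0$ on $[0.1,\infty)$, and $P'\ge2$ on $[0.1,1.1]$.
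- $W$ is nondecreasing, constant near 0, and zero on $[0.2,\infty)$. Its derivative is at least $2+\max|P'|$ on $[0.02,0.1]$, is nonincreasing on $[0.1,0.2]$, and equals $1.15-t$ on $[0.14,0.16]$.
- $G$ is nonincreasing, $G=1$ on $[0,0.02]$, and $G=0$ on $[0.03,\infty)$.
- $\Lambda(t)=t-0.15$ on $[0.14,0.16]$, $\Lambda=0$ outside $[0.1,0.2]$, and $|\Lambda'|\le1$. Hence $|\Lambda|\le0.05$.
- $\chi=1$ on $[0,0.1]$, $\chi=0$ on $[0.2,\infty)$, and $-20\le\chi'\le0$.

Let $\sigma=10^{-3}$, $\gamma=10^{-4}$ and $r_0=0$. For $1\le i\le h$ put

$$r_i=\min_{a\in S_i}\|x^i-e_a\|,\qquad q_i=\|x^i-e_{\min S_i}\|,\qquad T_i=\chi\Big(\sum_{l>i}\|x^l\|^2\Big).$$

We define

$$g(x)=\sum_{i=1}^h\Big[B(\|x^i\|)+W(r_i)+G(r_{i-1})P(q_i)T_i\Big],\qquad \lambda(x)=\sum_{i=1}^h\Lambda(r_i)T_i,$$

$$F_S(x,y,w)=g(x)+4\sqrt{1+(y-w-\lambda(x))^2}-\sigma\sin(y+w).$$

Distinct unit vectors are $\sqrt2$ apart, so $W(r_i)=\sum_{a\in S_i}W(\|x^i-e_a\|)$, and similarly for $G$ and $\Lambda$. Thus $F_S$ is infinitely differentiable.

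Near any given point most of the terms vanish. Let $k\ge0$ be the largest index with $r_k\le0.04$. If $k<h$, let $j$ be the largest index above $k$ with $\|x^j\|\ge1/2$, or $j=k+1$ if there is none. Then in a neighborhood of the point,

$$(3)\qquad g=\sum_{i=1}^h\big[B(\|x^i\|)+W(r_i)\big]+G(r_k)P(q_{k+1})T_{k+1},\qquad \lambda=\Lambda(r_j)T_j.$$

If $k=h$, the last term of $g$ is absent and $\lambda=0$.

To verify (3), note that $\|x^l\|\ge1/2$ makes $T_i$ vanish nearby for all $i<l$. This removes the products in $g$ with $i<k$. Those with $i>k+1$ vanish because $r_{i-1}>0.04$. The one with $i=k$ vanishes because either $q_k\le0.04$ or $q_k\ge\sqrt2-0.04>1.2$. In $\lambda$, the factor $\Lambda(r_i)$ vanishes nearby for $i=k$ and for $i>j$, and $T_i$ vanishes nearby for the other $i<j$.

Our first lemma says how little an evaluation reveals. Let $a_i$ be the index of the largest coordinate of $x^i$, with ties going to the smallest index. It does not depend on $S$.

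**Lemma 1.** *At a given point, the $h$ tests "is $a_i\in S_i$?" determine $k$. Together with the set $S_{k+1}$, if $k<h$, they determine the germ of $F_S$. If $k\ge1$, the test on level $k$ is positive.*

*Proof.* The vector $e_{a_i}$ is a nearest unit coordinate vector to $x^i$, so all the others are at distance at least $1/\sqrt2$. The test on level $i$ therefore determines whether $r_i\le0.04$, which requires a positive result. It also determines the germs of $W(r_i)$, $G(r_i)$ and $\Lambda(r_i)$. The only other dependence on $S$ in (3) is through $q_{k+1}$. $\square$

We will say that an evaluation *tests* one element on each level and, if $k<h$, *opens* level $k+1$.

**Lemma 2.** *There are constants $L$ and $C$, depending only on $p$, such that $\|\nabla^{p+1}F_S\|\le L$ everywhere and $F_S(0)-\inf F_S\le Ch$.*

*Proof.* Each of $B(\|x^i\|)$, $W(r_i)$, $G(r_i)$, $P(q_i)$, $\Lambda(r_i)$ and $T_i$ is locally a fixed smooth radial function of a group of coordinates. Its derivatives of each positive order are bounded. The bounds do not depend on the dimension, because a line and the center of symmetry lie in a common plane. All these functions except the first are themselves bounded.

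The sum in (3) is separable. Its derivative of order $p+1$ along a direction $u$ is thus at most a constant times $\sum_i\|u^i\|^{p+1}\le\|u\|^{p+1}$. The rest of (3) consists of two products with at most three factors each. The functions $\sqrt{1+t^2}$ and $\sin t$ have bounded derivatives of each positive order, so the product and chain rules give $L$. Finally, $F_S(0)\le4$ and $F_S\ge hW(0)+\min P+4-\sigma$. $\square$

We now rescale. Given $\epsilon$, set

$$(4)\qquad \tau=(L\epsilon/\gamma)^{1/p},\qquad h=\Big\lfloor\frac{L}{C\tau^{p+1}}\Big\rfloor,\qquad f_S(v)=\frac{\tau^{p+1}}{L}F_S(v/\tau).$$

Then $f_S\in\mathcal F$, and lemma 1 applies to evaluations of $f_S$. There are constants $\epsilon_p,c_p>0$ such that for $0<\epsilon\le\epsilon_p$ we have $\tau\le1/3$, $h\ge2$ and

$$h\ge c_p\,\epsilon^{-(p+1)/p}.$$

We assume $\epsilon\le\epsilon_p$ from here on. The next lemma shows that solving the MPEC requires naming a key of the last level.

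**Lemma 3.** *If $v$ is within distance $\tau/2$ of an $\epsilon$-M-stationary point of (1) with objective $f_S$, then $a_h(v)\in S_h$.*

*Proof.* Write the stationary point as $\tau(x,y,w)$. Then $\|\nabla F_S(x,y,w)-(\xi,\alpha,\beta)\|\le\gamma$ for a multiplier vector of type M, with the bounds $\pm1$ replaced by $\pm1/\tau$. It is enough to prove that $r_h\le0.04$, since $0.04+0.5<1/\sqrt2$. Put

$$u=y-w-\lambda,\qquad \theta=\frac{4u}{\sqrt{1+u^2}}.$$

Then

$$\nabla_xF_S=\nabla g-\theta\nabla\lambda,\qquad \partial_yF_S=\theta-\sigma\cos(y+w),\qquad \partial_wF_S=-\theta-\sigma\cos(y+w).$$

Let $d^i$ denote the $i$th block of $\nabla_xF_S$.

We first rule out the outer bounds. If $\|x^i\|\ge3$, then $d^i=x^i/\|x^i\|$, while $(\xi^i)^Tx^i\le0$. This gives $\|d^i-\xi^i\|\ge1$, which is impossible. Hence $\xi=0$ and $\|\nabla_xF_S\|\le\gamma$. If $y=1/\tau$, then $w=0$ and $\theta>3$, which is incompatible with $\alpha\le0$. In the same way $w<1/\tau$.

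Next we use M-stationarity. At $y=w=0$ we have $\alpha+\beta\le-2\sigma+2\gamma<0$, so the two multipliers are not both positive. In all cases, then, either $w=0$ and $\alpha=0$, or $y=0$ and $\beta=0$. So there is a sign $s=\pm1$ with

$$s(y-w)\ge0,\qquad |s\theta-\sigma\cos(y+w)|\le\gamma.$$

It follows that $|\theta|\le2\sigma$ and $|u|=|\theta|/\sqrt{16-\theta^2}\le|\theta|/3$. Thus $y+w=|u+\lambda|\le1$, the cosine is at least $1/2$, and $s\theta\ge\sigma/2-\gamma=4\gamma$. Consequently

$$(5)\qquad s(\lambda+\theta)=s(y-w)-su+s\theta\ge\tfrac23\,s\theta>\gamma.$$

Now suppose that $k<h$ in (3). We shall derive $|\lambda+\theta|\le\gamma$, contradicting (5).

If $r_k>0.02$, then $k\ge1$ and

$$d^k=\frac{x^k}{\|x^k\|}+\big[W'(r_k)+G'(r_k)P(q_{k+1})T_{k+1}\big]\nabla r_k.$$

The bracket is at least 2 and $\nabla r_k$ is a unit vector, so $\|d^k\|\ge1$. Therefore $r_k\le0.02$ and $G(r_k)=1$.

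For $l>j$ we have $\|x^l\|<1/2$, so $W(r_l)$ vanishes nearby and $d^l$ is a multiple of $x^l$. The function $B$ contributes at least 1 to the coefficient. The last term of $g$ contributes a nonnegative amount, since $P\le0$ and $\chi'\le0$. The term $-\theta\nabla\lambda$ contributes at most $2\cdot2\sigma\cdot0.05\cdot20<1/2$ in magnitude. Hence $\|x^l\|\le2\|d^l\|$. This gives $\sum_{l>j}\|x^l\|^2\le4\gamma^2$, so $T_j=1$ and $\lambda=\Lambda(r_j)$.

It remains to examine level $j$. Suppose first that $j=k+1$ and $q_j<1.2$. The unit vectors of all other keys are then farther than $0.2$ from $x^j$, and $q_j\ge r_j>0.04$. So

$$d^j=\nabla\big[B(\|x^j\|)\big]+\kappa\nabla q_j,\qquad \kappa=W'(q_j)+P'(q_j)-\theta\Lambda'(q_j).$$

If $q_j\le1.1$, then $\kappa\ge2-2\sigma$ and $\|d^j\|\ge1-2\sigma$. If $1.1<q_j<1.2$, then $\kappa\ge0$ and $0.1\le\|x^j\|\le2.2$, so

$$(d^j)^T\nabla q_j\ge\frac{(x^j)^T\nabla q_j}{\|x^j\|}\ge\frac{q_j-1}{\|x^j\|}\ge\frac1{22}.$$

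Both alternatives contradict $\|d^j\|\le\gamma$.

Thus either $j>k+1$ or $q_j\ge1.2$. In both cases $\|x^j\|\ge0.2$, and the last term of $g$ contributes nothing to $d^j$. We must have $r_j<0.2$, since otherwise $\|d^j\|=1$. So

$$d^j=\frac{x^j}{\|x^j\|}+\kappa\nabla r_j,\qquad \kappa=W'(r_j)-\theta\Lambda'(r_j)\ge-2\sigma.$$

Both vectors have unit length, which forces $|\kappa-1|\le\gamma$. Then $|W'(r_j)-1|\le\gamma+2\sigma<0.01$. Since $r_j>0.04$, this places $r_j$ in $(0.14,0.16)$, where $\kappa=1-\lambda-\theta$. Hence $|\lambda+\theta|\le\gamma$, the desired contradiction. $\square$

## 6. A LOWER BOUND FOR DETERMINISTIC METHODS

By lemmas 1 and 3, evaluations alone advance through the levels one at a time. A solver call is a different matter, because the solver in effect examines every point at once. We must show that among the zeros of any subproblem there is one that says almost nothing about the deep levels. The first step converts assumption 3 into a statement about weights on instances. It is essential that the weights may be negative.

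**Lemma 4.** *Let $R_S:\Omega\to R^N$, for $S$ in a finite set $\mathcal A$, be locally Lipschitz maps with compact zero sets and the same nonzero degree. Let $\nu$ be real weights on $\mathcal A$ with sum 1. Then there is a compact set $Z\subset\Omega$ such that, for every $\eta>0$, there are $z\in Z$ and $u\in R^N$ with*

$$\|u\|<\eta,\qquad \nu\big(\{S\in\mathcal A:R_S(z)=u\}\big)\ne0.$$

*Proof.* Let $Z\subset\Omega$ be the closure of a bounded open set $U$ containing all zeros of all the maps. We may assume that $\|R_S\|>\eta$ on the boundary of $U$ for every $S$. Let $\omega$ be a smooth function with integral 1, supported in the open ball of radius $\eta$ about 0. The integral formula for the degree [7] reads

$$\deg R_S=\int_U\omega(R_S(z))\det R_S'(z)\,dz.$$

It extends from smooth to locally Lipschitz maps by mollification and dominated convergence. Multiplying by $\nu(S)$ and summing, we find that

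$$(6)\qquad \sum_{S\in\mathcal A}\nu(S)\,\omega(R_S(z))\det R_S'(z)\ne0$$

on a set of positive measure.

The derivative of a locally Lipschitz map vanishes almost everywhere on its zero set [8]. Apply this to the finitely many differences $R_S-R_{S'}$. We may then choose $z\in U$ satisfying (6) at which maps with equal values have equal Jacobians. Group the terms of (6) by the value $u=R_S(z)$. Some group has both $\omega(u)\ne0$ and nonzero total weight. $\square$

We will choose weights under which a level behaves as though it had no keys, until it is opened. Identify a subset of $\{1,\dots,b\}$ with its indicator vector, so that polynomials in $b$ variables can be evaluated on sets.

**Definition 2.** *A family $A$ of nonempty subsets of $\{1,\dots,b\}$ is balanced if there are real weights $\nu$ on $A$ such that $\sum_{Y\in A}\nu(Y)\phi(Y)=\phi(\emptyset)$ for every real polynomial $\phi$ of degree at most $h$.*

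The weights sum to 1, so a balanced family is nonempty. By linear algebra, $A$ fails to be balanced exactly when some such $\phi$ vanishes on $A$ and has $\phi(\emptyset)=1$. In particular, the members of a balanced family have no common element. On the other hand, the family of all nonempty subsets of a set $V$ with $|V|>h$ is balanced. The weights $(-1)^{|Y|+1}$ work, because $\sum_{Y\subset V}(-1)^{|Y|}\phi(Y)=0$ for every monomial $\phi$ that omits a variable of $V$.

We keep track of what a method knows by means of a *position*. A position of depth $\ell<h$ consists of fixed key sets $S_1,\dots,S_\ell$ and, for each $i>\ell$, an *excluded set* $X_i$ with at most $\ell$ elements. Its instances are those that begin with the fixed sets and have $S_i\cap X_i=\emptyset$ for $i>\ell$. The position is *valid* if $f_S$ is consistent for all its instances. Before the first step, the position of depth 0 is valid.

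Suppose that in a valid position the method requests a step of cost $D$, with $\ell+D<h$. Consider a tuple $(S_{\ell+1},\dots,S_{\ell+D})$ of key sets that avoid their excluded sets. We call it *good* if one can fix these sets, add at most $D$ elements to each remaining $X_i$, and give a single answer that is correct for all instances of the resulting position. That position is then valid and has depth $\ell+D$.

**Lemma 5.** *In this situation, let $A_i$, for $\ell<i\le\ell+D$, be balanced families of sets that avoid $X_i$. Then $A_{\ell+1}\times\dots\times A_{\ell+D}$ contains a good tuple.*

*Proof.* Suppose the step is an evaluation, so that $D=1$. Choose $S_{\ell+1}\in A_{\ell+1}$ that does not contain $a_{\ell+1}$, and add $a_i$ to $X_i$ for $i>\ell+1$. All tests beyond level $\ell$ are then negative, so $k\le\ell$. By lemma 1 all remaining instances give the same germ.

Now suppose the step is a solver call, and write $R_S$ for $R_{f_S}$. For $i>\ell+D$ let $A_i$ consist of all nonempty sets that avoid $X_i$. This family is balanced because $b_i-|X_i|>h$. Let $\mathcal A$ be the set of instances of the position with $S_i\in A_i$ for all $i>\ell$. Give it the product $\nu$ of the weights $\nu_i$ from definition 2.

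The computation of $R_S(z)$ makes at most $D$ evaluations. Its *record* lists the elements tested, with their results, and the levels opened, with their key sets. If another instance agrees with this record, then by lemma 1 and induction it produces the same evaluations, the same record and the same value at $z$. Thus the records at $z$ partition $\mathcal A$ into classes on which $R_S(z)$ is constant. Each class consists of all members of $\mathcal A$ that agree with its record.

By lemma 4, for every $\eta>0$ there are a point $z\in Z$ and a class of nonzero weight on which $\|R_S(z)\|<\eta$. Only finitely many records are possible. Letting $\eta\to0$ and passing to a subsequence, we may assume that the record is fixed and that the points converge to some $z^*\in Z$. By continuity,

$$(7)\qquad R_S(z^*)=0\quad\text{for every instance $S$ of the position that agrees with the record.}$$

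The class of this record is a product $\prod_{i>\ell}E_i$, where $E_i$ is the set of members of $A_i$ that agree with the record. Its weight is nonzero, so $\nu_i(E_i)\ne0$ for every $i>\ell$.

Suppose that a level $i>\ell$ is not opened. The indicator of $E_i$ is then a polynomial with at most $D$ factors, one for each test, each being a variable or one minus a variable. So $\nu_i(E_i)$ is the value of this polynomial at $\emptyset$, which is 0 if any test is positive. We conclude that every level beyond $\ell$ with a positive test is opened.

By lemma 1, opening a level $i>\ell+1$ requires a positive test on level $i-1$, which must therefore be opened as well. The opened levels beyond $\ell$, if any, are thus consecutive and begin at $\ell+1$. There are at most $D$ of them. Hence no level beyond $\ell+D$ is opened or has a positive test.

Choose $S_i\in E_i$ for $\ell<i\le\ell+D$. For $i>\ell+D$, add to $X_i$ the elements tested on level $i$. Every instance of the new position agrees with the record, so by (7) the answer $z^*$ is correct for all of them. $\square$

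We can now prove the first of our two main results.

**Theorem 3.** *Let $0<\epsilon\le\epsilon_p$, let $h\ge c_p\epsilon^{-(p+1)/p}$ be given by (4), and let $m=1$ and $n=2h^2$. For every deterministic method whose calls satisfy assumption 3, there are an objective $f\in\mathcal F$ and a sequence of correct answers for which the method either spends at least $h$, or outputs a point at distance more than $\tau/2$ from every $\epsilon$-M-stationary point of (1).*

*Proof.* Take $b_i=2h$ for all $i$. We maintain a valid position whose depth is the cost spent so far. When a requested step keeps the total below $h$, apply lemma 5 with $A_i$ the family of all nonempty sets avoiding $X_i$. Fix a good tuple and give its answer.

If a request brings the total to $h$ or more, any instance of the current position proves the claim. Otherwise the method outputs a point $v$ while level $h$ is still not fixed. Since $|X_h|<h$, the position has an instance with $a_h(v)\notin S_h$. All answers were correct for it, and lemma 3 completes the proof. $\square$

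Convergence theorems for MPECs are often stated for a prescribed sequence of subproblems. The following consequence covers every such sequence of bounded cost that satisfies assumption 3, however its parameters are driven to their limits.

**Corollary 1.** *For every $Q$ there is an $n$ with the following property, for $m=1$. Given any sequence of deterministic methods that satisfy assumption 3 and each spend at most $Q$, there are one $f\in\mathcal F$ and correct answers for which a subsequence of the outputs stays a fixed positive distance from all M-stationary points of (1).*

*Proof.* Choose $\epsilon$ so that $h>Q$, and apply theorem 3 to each method. There are finitely many instances, so one of them occurs infinitely often. $\square$

## 7. A LOWER BOUND FOR RANDOMIZED METHODS

Random perturbations are a natural way to try to avoid saddle points, so we now allow the method a random seed. For each seed it is a deterministic method satisfying assumption 3. The proof of theorem 3 no longer suffices, because it chooses the instance after seeing the requests. We need a distribution under which good tuples are typical.

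We use the following theorem of Meka, Nguyen and Vu [19], which was sharpened in [10]. *There is an absolute constant $\eta_0>0$ such that, for every $r$ and all sufficiently large $b$, no random real polynomial $\phi$ of degree at most $r$ satisfies $\Pr[\phi(Y)\ne\mathrm{OR}(Y)]\le\eta_0$ for every $Y\subset\{1,\dots,b\}$.* Here $\mathrm{OR}(Y)$ is 0 for the empty set and 1 otherwise.

**Lemma 6.** *For every $h$ and $0<\eta<1$ there are $b\ge2h$ and a distribution $\pi$ on the nonempty subsets of $\{1,\dots,b\}$ such that every family $A$ with $\pi(A)\ge\eta$ is balanced.*

*Proof.* Suppose no such distribution exists for a given $b$. By the minimax theorem for finite games, there is a random unbalanced family that contains each nonempty set with probability at least $\eta$. This gives a random polynomial $\phi$ of degree at most $h$ with $\phi(\emptyset)=1$ and $\Pr[\phi(Y)=0]\ge\eta$ for each nonempty $Y$.

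Choose $J$ with $(1-\eta)^J\le\eta_0$, and take $J$ independent copies. Then $1-\phi_1\cdots\phi_J$ has degree at most $hJ$ and computes OR with error at most $\eta_0$. Since $hJ$ does not depend on $b$, this is impossible for large $b$. $\square$

Given $0<\delta<1$, put $\eta_1=\delta/(3h^2)$. For $i=1,\dots,h$, take $b_i$ and $\pi_i$ from lemma 6 with $\eta=\eta_i$, and put $\eta_{i+1}=\eta_i/(2M_i)$, where $M_i$ is the number of families of subsets of $\{1,\dots,b_i\}$. Draw the sets $S_i$ independently from the distributions $\pi_i$. The family of sets containing a given element is not balanced, so

$$(8)\qquad \Pr[a\in S_i]<\eta_1\quad\text{for all $i$ and $a$.}$$

A standard pigeonhole argument extends lemma 6 to several levels.

**Lemma 7.** *For $i\le l$, every set of tuples $(S_i,\dots,S_l)$ of probability at least $2\eta_i$ contains a product of balanced families.*

*Proof.* We use induction on $l-i$. For $l=i$ this follows from lemma 6. Otherwise consider, for each $(S_{i+1},\dots,S_l)$, the family of all $S_i$ that complete it to a member of the given set. With probability at least $\eta_i$ this family has $\pi_i$-measure at least $\eta_i$, and so is balanced. One particular balanced family $A_i$ therefore occurs with probability at least $\eta_i/M_i=2\eta_{i+1}$. Apply the induction hypothesis to the tuples for which it occurs. $\square$

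**Theorem 4.** *Let $0<\epsilon\le\epsilon_p$, $0<\delta<1$ and $m=1$. There is a dimension $n$, depending only on $p$, $\epsilon$ and $\delta$, with the following property. For every randomized method whose calls satisfy assumption 3, there are an $f\in\mathcal F$ and a solver giving correct answers such that, with probability at least $1-\delta$, the method either spends at least $c_p\epsilon^{-(p+1)/p}$ or outputs a point that is not $\epsilon$-M-stationary. The answers depend only on $f$ and on the requests made so far.*

Thus the solver does not see future random choices. If the event in question is not measurable in the seed, its probability is understood as outer probability.

*Proof.* Let $n=b_1+\dots+b_h$. For each position, request and good tuple, fix one answer and one enlargement of the excluded sets that show the tuple to be good.

Fix the seed and draw $S$. We define an *ideal run*, which reveals $S$ gradually. At depth $\ell$, on a request of cost $D$ with $\ell+D<h$, reveal $S_{\ell+1},\dots,S_{\ell+D}$. Declare an *accident* and stop if one of these sets meets its excluded set, or if the tuple is not good. Otherwise give the chosen answer and pass to the new position.

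The ideal run also stops when the method outputs a point $v$, or makes a request that brings its total to $h$ or more. At that time reveal all remaining levels. Declare an accident if one of them meets its excluded set, or if there is an output and $a_h(v)\in S_h$.

At each stage the position and the request depend only on the levels already revealed. By (8), each level has conditional probability at most $h\eta_1$ of meeting its excluded set. For the last level this bound also covers the element $a_h(v)$. By lemma 5, the tuples that avoid their excluded sets but are not good contain no product of balanced families. By lemma 7 they have probability less than $2\eta_1$. There are fewer than $h$ steps, so an accident has probability at most

$$h^2\eta_1+2h\eta_1\le\delta.$$

The actual solver for $f_S$ gives the answers of the ideal run as long as they are defined and correct, and arbitrary correct answers afterwards. If there is no accident, $S$ is an instance of every position reached, so the actual and ideal runs agree. In that case the method either spends at least $h$ or, by lemma 3, outputs a point that is not $\epsilon$-M-stationary.

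For every seed, then, the method succeeds at cost less than $h$ with probability at most $\delta$ over $S$. Averaging over the seed gives an instance on which it does so with probability at most $\delta$. $\square$

Finally we consider subproblems with nonconvex constraints, such as relaxations of (1). Let a method pose, with a tolerance $\eta>0$ of its choice, the problem

$$(9)\qquad \min\varphi(z)\quad\text{s.t. } c(z)\le0,\quad z\in K.$$

Here $K$ is nonempty, compact and convex, with normal cone $N_K$. The functions $\varphi$ and $c$ may depend on $f$. They have locally Lipschitz derivatives, and their values and derivatives at a point are computed from at most $D$ evaluations. The cost is $D$. Write $c_+=\max(c,0)$.

As in the global theorem of [23], the solver may stop near a stationary point of the infeasibility. Precisely, it returns $z\in K$ satisfying one of two conditions.

(a) We have $\|c(z)_+\|\le\eta$ and $-\nabla\varphi(z)-c'(z)^Tu\in N_K(z)$, for a returned multiplier $u\ge0$ with $u_j=0$ whenever $c_j(z)<0$. This is an approximate KKT condition of the kind studied in [1].

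(b) We have $\|c(z)_+\|>\eta$, and $-\nabla\|c(z)_+\|$ is within $\eta$ of $N_K(z)$.

**Corollary 2.** *Theorems 3 and 4 and corollary 1 remain true if calls of the form (9), answered according to (a) or (b), are also allowed.*

*Proof.* The proofs use assumption 3 only for the finitely many consistent objectives $f_S$. For a call (9), choose $\rho>0$ so that $\|\nabla\varphi\|\le\rho\eta^2$ on $K$ for all of them. Let $R$ be the map (2) for $\Psi=\varphi+\frac\rho2\|c_+\|^2$. The map

$$(z,u)\mapsto\big(R(z),\,u-\rho\,c(z)_+\big)$$

is locally Lipschitz, has a compact zero set, and costs $D$. Its degree is 1, as one sees by scaling the term $\rho\,c(z)_+$ in its second component to zero. At each of its zeros, $-\nabla\varphi-\rho\,c'(z)^Tc(z)_+\in N_K(z)$. If $\|c(z)_+\|\le\eta$, this is (a). Otherwise division by $\rho\|c(z)_+\|$ gives (b). So the call can be answered as an ordinary solver call of the same cost. $\square$

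## 8. CONCLUSION

We have determined, up to constants, what a stationary-point solver is worth for bound-constrained MPECs in the worst case over all dimensions. One call gives approximate C-stationarity. For approximate M- or S-stationarity the cost is $\Theta(\epsilon^{-(p+1)/p})$ with or without calls satisfying assumption 3, and randomization does not change this. Since (1) is a special case of the general MPEC, the lower bounds apply as well to methods for wider classes of problems.

Any better guarantee must therefore use a property of the solver beyond the equations its answer satisfies, or subproblems outside the classes treated here. Theorem 2 shows that nonnegative curvature is one such property. Local minimality, warm starts and descent, as used in [23] and [20], also lie outside our model, as do exact KKT points of degenerate relaxations such as [14]. Our results show that some hypothesis of this kind is needed, and cannot be removed by a better choice of smooth penalty function.

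Two questions remain. The dimension in theorem 4 is enormous, and we do not know whether a dimension polynomial in $1/\epsilon$ suffices for randomized methods. It would also be of interest to know how much a solver helps when the dimension is fixed.
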